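# The Exact Convergence Rate of Single Loop Iterative Differentiation for Convex Bi-Level Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Single loop methods for bilevel optimization update the lower-level variable and its Jacobian once per iteration, so both lag behind the upper-level variable. We determine what this lag costs when the hyperobjective is convex. The lag is measured by an explicit loop gain $\rho$, proportional to the upper-level stepsize. With constant stepsizes, we prove that single loop iterative differentiation (ITD) has the dimension-free rate $O(l^{-\sqrt{1-\rho^2}})$, and that this rate is attained with a quadratic lower level. Hence no constant stepsize and no fixed number of inner steps recovers the $O(1/l)$ rate of exact hypergradient descent, whichever Jacobian estimator is used. The iterates can move exponentially far from the solution in $\mathbb R^n$ and can tend to infinity in Hilbert space. For varying schedules, we give a series test that is sufficient, and for regular schedules necessary, for the iterates to converge in every dimension. It shows that the number of inner steps needed is of order exactly $\log\log l$. We also obtain the exact worst-case order of gradient descent with relative errors on smooth convex functions.

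## 1 Introduction

Hyperparameter optimization and meta-learning are commonly modeled as bilevel problems (Pedregosa, 2016; Franceschi et al., 2017):

$$\min_{x\in X} f(x):=F(x,y(x)),\qquad y(x)=\operatorname*{arg\,min}_{y\in Y}G(x,y). \tag{1}$$

When $G(x,\cdot)$ is strongly convex, the hypergradient is

$$\nabla f(x)=\nabla_xF(x,y(x))+J(x)^*\nabla_yF(x,y(x)), \tag{2}$$

where $J(x)=-(\nabla_{yy}G)^{-1}\nabla_{yx}G$, evaluated at $(x,y(x))$, is the Jacobian of $y(\cdot)$. Double loop methods compute $y(x)$ and $J(x)$ accurately at every iteration. Single loop methods keep the previous estimates and improve them by one step.

Yu, Li & Huang (2025) study a single loop ITD method, ES-ITDM, and a Hessian-free variant. They argue that reusing past updates gives a single loop the information of a double loop. They also prove that the ES-ITDM iterates converge in finite dimension under the Kurdyka-Łojasiewicz (KL) property, with asymptotic rates.

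Convex hyperobjectives allow a direct test of whether the inner loop is dispensable. For them, exact hypergradient descent has the rate $O(1/l)$, never moves away from a solution, and converges weakly in any Hilbert space. None of this needs the KL property or depends on the dimension. We ask whether a single loop with a small enough stepsize keeps these guarantees. We show that it loses all three, and we compute the loss exactly.

### 1.1 Main Contributions

- **The exact rate.** For constant schedules with loop gain $\rho<1$, we prove $f(x^l)-f^*=O(l^{-p})$ and $\|x^l-x^*\|^2=O(l^{1-p})$, where $p=\sqrt{1-\rho^2}$ (Theorem 1). **A single problem with a quadratic lower level attains both bounds at every iteration**, up to a constant factor (Theorem 2). In $\mathbb R^n$, nearly the same behavior lasts for $e^{cn}$ iterations. The lower bounds hold for every Jacobian estimator, including Hessian-free ones.
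- **A criterion for sequential convergence.** Let $\beta_l$ be the stepsizes and $\rho_l$ the gains. The iterates converge weakly if $\sum_l\rho_l^2\beta_l/(\beta_0+\dots+\beta_l)<\infty$. For regular schedules that fail this test, they can tend to infinity (Theorem 3). With a constant stepsize, **order $\log\log l$ inner steps are necessary and sufficient** (Corollary 2).
- **Gradient descent with relative errors.** With relative error $\rho$ and stepsize at most $1/L$, the worst-case rate on $L$-smooth convex functions is $\Theta(l^{-\sqrt{1-\rho^2}})$ (Corollary 1).

Table 1: Guarantees with a constant upper-level stepsize.

| Result | Inner steps | Assumption | Rate | Iterates |
|---|---|---|---|---|
| Summable errors (classical) | order $\log l$ | convex | $O(1/l)$ | converge weakly |
| Yu et al. (2025) | 1 | KL, finite dimension | asymptotic | converge |
| **Theorems 1 and 2** | any constant | convex | $\Theta(l^{-\sqrt{1-\rho^2}})$ | can diverge |
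| **Corollary 2** | $r\log\log l$ | convex | $o(1/l)$ if $r>r^*$ | always converge weakly iff $r>r^*$ |

## 2 Related Work

**Bilevel Optimization Methods.** Carrying the Jacobian across iterations goes back to Franceschi et al. (2017). For nonconvex $f$, warm-started methods with boundedly many inner steps match the order of convergence of their exact counterparts (Arbel & Mairal, 2022; Ji et al., 2022; Zhou et al., 2026). Ji et al. (2022) also prove an error floor for ITD when the Jacobian is restarted at every iteration. That is a different effect from ours, which persists with the exact Jacobian. For convex $f$, Ghadimi & Wang (2018) and Ji & Liang (2023) use inner loops that grow with the iteration count or the accuracy. Our Lemma 1 is a standard tracking estimate of the kind used by Yu et al. (2025) and Suonperä & Valkonen (2024).

**Sequential Convergence Analysis.** Exact gradient descent on a smooth convex function with a minimizer has finite length in $\mathbb R^n$ (Böhm & Daniilidis, 2020), although such functions need not be KL (Bolte & Pauwels, 2020). Summable errors preserve weak convergence and the $O(1/l)$ rate (Combettes, 2001; Schmidt et al., 2011). We use that classical argument to finish the proof of Theorem 3(i).

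**Relative Errors.** The relative error model appears in Polyak (1987). Tight linear rates are known under strong convexity (de Klerk et al., 2020). For convex functions, Vernimmen & Glineur (2025) bound the gradient norm, and Kornilov et al. (2023) bound the values of accelerated variants up to an error floor. Encoding errors by a quadratic inequality follows Lessard et al. (2016). To our knowledge, the exponent $\sqrt{1-\rho^2}$, the example attaining it and the series test are new.

## 3 Notation and Preliminaries

The spaces $X$ and $Y$ are real Hilbert spaces of finite or infinite dimension. Operators carry the operator norm, and $A^*$ is the adjoint of $A$. We write $v_+=\max\{v,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 1.**

*(i) $\nabla F$ is Lipschitz continuous and $\|\nabla_yF\|\le C_F$.*

*(ii) $G$ is $C^2$, $\mu I\preceq\nabla_{yy}G\preceq L_GI$ and $\|\nabla_{yx}G\|\le C_G$, where $\mu,C_G>0$.*

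*(iii) $\nabla_{yy}G$ and $\nabla_{yx}G$ are $L_H$-Lipschitz in $(x,y)$, where $L_H\ge0$.*

Under Assumption 1, $\|J(x)\|\le L_y:=C_G/\mu$. There is also a constant $\Lambda>0$ such that, for all $x,y$,

$$\|\nabla_xF(x,y)+J(x)^*\nabla_yF(x,y)-\nabla f(x)\|\le\Lambda\|y-y(x)\|. \tag{3}$$

**Assumption 2.** *The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $x^*$ with value $f^*$.*

## 4 The Single Loop ITD Method and Its Loop Gain

Algorithm 1 performs $K_l$ inner steps at iteration $l$. With $K_l\equiv1$, it is ES-ITDM with equal inner stepsizes.

**Algorithm 1** Warm-started ITD for (1)

> **Input:** $\alpha\in(0,1/L_G)$, nonincreasing $\beta_l>0$, nondecreasing integers $K_l\ge1$, and $(x^0,y^0,J^0)$.
>
> **For** $l=0,1,\dots$
>
> 1. Obtain $(y^{l+1},J^{l+1})$ from $(y^l,J^l)$ by applying $K_l$ times the map
> $$(y,J)\mapsto\Big(y-\alpha\nabla_yG(x^l,y),\ J-\alpha\big(\nabla_{yy}G(x^l,y)J+\nabla_{yx}G(x^l,y)\big)\Big).$$
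> 2. Let $d^l=\nabla_xF(x^l,y^{l+1})+(J^{l+1})^*\nabla_yF(x^l,y^{l+1})$.
> 3. Let $x^{l+1}=x^l-\beta_ld^l$.

Define

$$M=\frac{C_FL_H(1+L_y)}{\mu},\qquad \kappa=1-\alpha\mu\frac{\Lambda+M}{\Lambda+2M},\qquad \Gamma=(\Lambda+2M)L_y+M(1+L_y).$$

The tracking error at iteration $l$ is

$$\varepsilon_l=(\Lambda+2M)\|y^{l+1}-y(x^l)\|+C_F\|J^{l+1}-J(x^l)\|.$$

We will see that an inner step contracts this error by $\kappa$, and that a unit move in $x$ adds at most $\Gamma$ to it. We call

$$\rho_l=\frac{\beta_l\Gamma\kappa^{K_{l+1}}}{a},\qquad\text{where } a=1-\kappa^{K_0}, \tag{4}$$

the *loop gain*. It is positive and nonincreasing. We put $\rho=\rho_0$ and, when $\rho<1$, $p=\sqrt{1-\rho^2}$. If $L_H=0$, then $\kappa=1-\alpha\mu$ and $\Gamma=\Lambda L_y$.

Our upper bounds assume

$$\beta_0L\le1-\rho^2, \tag{5}$$

which holds for all small enough $\beta_0$.

## 5 Convergence Analysis

### 5.1 Convergence Analysis for Constant Schedules

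Here $\beta_l\equiv\beta$ and $K_l\equiv K$. Let $D^2=\|x^0-x^*\|^2+\beta^2\varepsilon_0^2$.

**Theorem 1.** *Let Assumptions 1 and 2 and condition (5) hold. There is $C$, depending only on $\rho$ and $a$, such that for all $l\ge0$,*

$$f(x^l)-f^*\le\frac{CD^2}{\beta\,(l+1)^{p}},\qquad \|x^l-x^*\|^2\le CD^2(l+1)^{1-p}.$$

The second bound allows the iterates to drift away from the solution. The next theorem shows that this happens.

**Theorem 2.** *Fix $L,\Lambda,\mu,L_G,C_G$ and $L_H=0$. Fix $\alpha,\beta,K$ with $\rho<1$. The following problems satisfy Assumptions 1 and 2 and (3) with these constants. They have $G(x,y)=\frac\mu2\|y-L_yx\|^2$ and a unique minimizer.*

*(i) There are a problem on $X=Y=L^2(0,1)$, an initial point and $c>0$ such that for all $l\ge0$,*

$$f(x^l)-f^*\ge c\,(l+1)^{-p},\qquad\|x^l-x^*\|^2\ge c\,(l+1)^{1-p}. \tag{6}$$

*(ii) For each $p'\in(p,1)$ there is $c>0$ with the following property. For all large $n$, there are a semi-algebraic problem on $X=Y=\mathbb R^n$ and an initial point with $D\le1/c$ for which (6) holds, with $p'$ in place of $p$, for all $l\le e^{cn}$.*

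*In both cases, $\nabla_yF(x^l,y)=0$ for all $y$ and all the stated $l$.*

**Remark 1.** The last property makes the trajectory independent of $J^{l+1}$. Theorem 2 therefore holds when $J^{l+1}$ is replaced by any operator. This includes the exact Jacobian, a Neumann series, and the Gaussian smoothing estimator of Yu et al. (2025). The lag in $y$ alone causes the loss.

**Remark 2.** A problem that satisfies (3) also satisfies it with a larger $\Lambda$. So if $L_H=0$ and $\rho\ge1$, Theorem 2 excludes every dimension-free polynomial rate. Part (ii) does not conflict with asymptotic KL rates. It shows that the iterates can first move $e^{\Omega(n)}$ times farther from the solution than they started.

**Remark 3.** The mechanism is visible in continuous time. Take $f(x)=\int_0^1|x|$ on $L^2(0,1)$ and $\xi(u)=u^{-p/(1+p)}$. The subgradient flow from $\xi$ is $(\xi-t)_+$. The curve $x_t=(t^{1-p}\xi-t)_+$ also inflates the coordinates that are still positive. For $t\ge1$, its velocity differs from the negative subgradient $-\mathbf 1\{x_t>0\}$ by a relative error of exactly $\rho$. Along it, $f(x_t)=pt^{-p}$, while $\|x_t\|^2$ is proportional to $t^{1-p}$.

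The same proofs settle the corresponding single-level question.

**Corollary 1.** *Let $f$ satisfy Assumption 2, let $0<\rho<1$ and $0<\beta\le1/L$, and put $p=\sqrt{1-\rho^2}$. Suppose*

$$x^{l+1}=x^l-\beta d^l,\qquad\|d^l-\nabla f(x^l)\|\le\rho\|\nabla f(x^l)\|.$$

*Then the bounds of Theorem 1 hold with $D=\|x^0-x^*\|$ and $C=C(\rho)$. For all such $\rho,\beta,L$, some function on $L^2(0,1)$ and some such sequence satisfy (6).*

### 5.2 Convergence Analysis for Varying Schedules

Let $t_l=\beta_0+\dots+\beta_l$, and suppose $t_l\to\infty$. Consider the condition

$$\sum_{l=0}^\infty\frac{\rho_l^2\beta_l}{t_l}<\infty. \tag{7}$$

We call a schedule *regular* if $\beta_{l+1}/\beta_l\to1$ and $\inf_l t_l^{1/8}\rho_l>0$.

**Theorem 3.**

*(i) Let Assumptions 1 and 2 and conditions (5) and (7) hold. Then $f(x^l)-f^*=o(1/t_l)$, $\varepsilon_l\to0$, and $x^l$ converges weakly to a minimizer $\bar x$. If $X$ is finite-dimensional, then $(x^l,y^l,J^l)\to(\bar x,y(\bar x),J(\bar x))$.*

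*(ii) Fix $\alpha$ and the constants $L,\Lambda,\mu,L_G,C_G$, with $L_H=0$. For every regular schedule that violates (7), there are a problem on $L^2(0,1)$ satisfying Assumptions 1 and 2 and (3), and an initial point, such that $\|x^l\|\to\infty$.*

**Corollary 2.** *Let (5) hold and let $r\ge0$. In each case below, the conclusions of Theorem 3(i) hold if $r>r^*$. If $L_H=0$ and $r\le r^*$, the iterates can tend to infinity.*

*(a) $\beta_l\equiv\beta$ and $K_l=K+\lfloor r\log\log(l+3)\rfloor$, with $r^*=1/(2\log(1/\kappa))$.*

*(b) $K_l\equiv1$ and $\beta_l=\beta/\log^r(l+3)$, with $r^*=1/2$.*

## 6 Conclusions

For convex hyperobjectives, a fixed number of inner steps changes the worst-case rate from $l^{-1}$ to $l^{-\sqrt{1-\rho^2}}$ and removes any dimension-free bound on the iterates. A better Jacobian estimator cannot repair this, but a logarithmically decreasing loop gain restores convergence. Our lower bounds concern the update of Algorithm 1, and do not cover methods that regularize or anchor $x$. We do not claim divergence in a fixed finite dimension. When $L_H>0$, the upper bounds hold, but we do not claim that the constants in (4) are optimal.

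## A Additional Preliminaries

We use three standard facts (Bauschke & Combettes, 2017). First, under Assumption 2,

$$f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(x')\|^2. \tag{8}$$

Second, $I-\beta\nabla f$ is nonexpansive for $0\le\beta\le2/L$. Third, Opial's lemma states that a sequence converges weakly to a point of a nonempty set if its distance to each point of the set converges and all its weak sequential cluster points lie in the set.

Write $f_l=f(x^l)-f^*$, $g^l=\nabla f(x^l)$ and $e^l=d^l-g^l$.

**Lemma 1.** *Under Assumption 1, Algorithm 1 satisfies*

$$\|e^l\|\le\varepsilon_l,\qquad\varepsilon_{l+1}\le(1-a)\varepsilon_l+a\rho_l\|d^l\|. \tag{9}$$

*Consequently $B_l=\varepsilon_l^2/a$ satisfies*

$$B_{l+1}+\max\{\|e^l\|^2,\,aB_l\}\le B_l+\rho^2\|d^l\|^2. \tag{10}$$

*Proof.* The first inequality follows from (3) and $\|\nabla_yF\|\le C_F$.

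Let $R(x,y)=\nabla_{yy}G(x,y)J(x)+\nabla_{yx}G(x,y)$. It vanishes at $y=y(x)$, so $C_F\|R(x,y)\|\le\mu M\|y-y(x)\|$. Put

$$\mathcal E(x,y,J)=(\Lambda+2M)\|y-y(x)\|+C_F\|J-J(x)\|.$$

An inner step multiplies $\|y-y(x)\|$ by at most $1-\alpha\mu$. It maps $J-J(x)$ to $(I-\alpha\nabla_{yy}G)(J-J(x))-\alpha R(x,y)$. Since $(1-\alpha\mu)(\Lambda+2M)+\alpha\mu M=\kappa(\Lambda+2M)$ and $1-\alpha\mu\le\kappa$, the step multiplies $\mathcal E$ by at most $\kappa$.

Subtracting the equations $R(x,y(x))=0$ and $R(x',y(x'))=0$ gives $\mu\|J(x)-J(x')\|\le L_H(1+L_y)^2\|x-x'\|$. Hence $\mathcal E$ is $\Gamma$-Lipschitz in $x$. It follows that $\varepsilon_{l+1}\le\kappa^{K_{l+1}}(\varepsilon_l+\Gamma\beta_l\|d^l\|)$, which gives (9).

Convexity of the square gives $\varepsilon_{l+1}^2\le(1-a)\varepsilon_l^2+a\rho^2\|d^l\|^2$, and (10) follows. □

**Lemma 2.** *Let Assumption 2 and (5) hold. Suppose $x^{l+1}=x^l-\beta_ld^l$ satisfies (10) with some $B_l\ge0$. Then $P_l=f_l+\beta_lB_l/(2\rho)$ satisfies*

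$$P_{l+1}\le P_l-\tfrac12(1-\rho)^2\beta_l\|d^l\|^2. \tag{11}$$

*Moreover, $\sum_l\beta_l(\|d^l\|^2+B_l)\le C(\rho,a)P_0$.*

*Proof.* Young's inequality and (10) give

$$\langle g^l,d^l\rangle\ge\Big(1-\frac\rho2\Big)\|d^l\|^2-\frac{\|e^l\|^2}{2\rho}\ge(1-\rho)\|d^l\|^2-\frac{B_l-B_{l+1}}{2\rho}.$$

Insert this in $f_{l+1}\le f_l-\beta_l\langle g^l,d^l\rangle+\frac L2\beta_l^2\|d^l\|^2$. Then (5) and $\beta_{l+1}\le\beta_l$ give (11). For the last claim, sum (11), and then sum $\beta_{l+1}B_{l+1}\le(1-a)\beta_lB_l+\rho^2\beta_l\|d^l\|^2$. □

## B Proofs for Section 5

### B.1 Proof of Theorem 1

The proof uses only Assumption 2, (5) and (10). Translate so that $x^*=0$, and replace $(f,d^l,B_l)$ by $(\beta f,\beta d^l,\beta^2B_l)$. Then $\beta=1$ and $\nabla f$ is $p^2$-Lipschitz. All constants below depend only on $\rho$ and $a$.

Put $\tau_l=l+2/p$ and $u^l=x^l/\tau_l$, and define

$$S_l=f_l+\frac{\|g^l\|^2}{2p}-(1-p)\langle g^l,u^l\rangle+\frac{B_l}{2(1-p)},\qquad V_l=\tau_l^pS_l+\frac{p^2}2\tau_l^{p-1}\|x^l\|^2.$$

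Young's inequality gives $S_l\ge f_l-\frac p2\|u^l\|^2$. Since $\tau_l\ge2/p$,

$$V_l\ge\tau_l^pf_l+\frac{p^2}4\tau_l^{p-1}\|x^l\|^2. \tag{12}$$

It therefore suffices to show that $V_l\le CD^2$.

Fix $l$ and drop it from $\tau,u,g,d,e$. Let

$$Q=\|u\|^2+\|d\|^2+B_l,\qquad\Delta=g^{l+1}-g,\qquad r=g-pd-p(1-p)u.$$

By (10) and $\|\Delta\|\le\|d\|$, both $\|g\|^2$ and $\|g^{l+1}\|^2$ are $O(Q)$.

*Step 1: the function value.* By (8),

$$f_{l+1}-f_l\le-\langle g,d\rangle-\langle\Delta,d\rangle-\frac{\|\Delta\|^2}{2p^2}.$$

Substitute $d=(g-r)/p-(1-p)u$ in the second term, and use

$$-\langle\Delta,g\rangle=\frac{\|g\|^2-\|g^{l+1}\|^2+\|\Delta\|^2}2,\qquad\frac{\langle\Delta,r\rangle}p\le\frac{\|r\|^2}{2(1-p)}+\frac{(1-p)\|\Delta\|^2}{2p^2}.$$

The multiples of $\|\Delta\|^2$ cancel, leaving

$$f_{l+1}-f_l\le-\langle g,d\rangle+\frac{\|g\|^2-\|g^{l+1}\|^2}{2p}+(1-p)\langle\Delta,u\rangle+\frac{\|r\|^2}{2(1-p)}.$$

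We have $u^{l+1}-u=-(u+d)/(\tau+1)$. Together with (10), this yields

$$S_{l+1}-S_l\le-\langle g,d\rangle+\frac{\|r\|^2+\rho^2\|d\|^2-\|e\|^2}{2(1-p)}+O(Q/\tau).$$

Because $p^2+\rho^2=1$ and $e=d-g$, expanding the squares gives

$$\frac{\|r\|^2+\rho^2\|d\|^2-\|e\|^2}{2(1-p)}=\langle g,d\rangle-p\langle g,u\rangle+A,\qquad A:=p^2\langle d,u\rangle+\frac{p^2(1-p)}2\|u\|^2.$$

Hence $S_{l+1}-S_l\le-p\langle g,u\rangle+A+O(Q/\tau)$.

*Step 2: the weights.* We have $0\le(\tau+1)^p-\tau^p\le p\tau^{p-1}$ and $S_l=f_l+O(Q)$. Convexity gives $f_l\le\tau\langle g,u\rangle$. Therefore

$$\begin{aligned}(\tau+1)^pS_{l+1}-\tau^pS_l&\le\tau^p\big(A-p\langle g,u\rangle\big)+p\tau^{p-1}f_l+O(\tau^{p-1}Q)\\&\le\tau^pA+O(\tau^{p-1}Q).\end{aligned}$$

Next, $x^{l+1}=\tau u-d$ and $(\tau+1)^{p-1}=\tau^{p-1}\big(1-(1-p)/\tau+O(\tau^{-2})\big)$. So

$$\frac{p^2}2\Big((\tau+1)^{p-1}\|x^{l+1}\|^2-\tau^{p-1}\|x^l\|^2\Big)=-\tau^pA+O(\tau^{p-1}Q).$$

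*Step 3: summation.* Adding the last two displays gives $V_{l+1}\le V_l+C\tau^{p-1}Q$. By (12), $\tau^{p-1}\|u\|^2\le CV_l/\tau^2$. Since $\tau^{p-1}\le1$,

$$V_{l+1}\le(1+C\tau_l^{-2})V_l+C(\|d^l\|^2+B_l).$$

The product $\prod_l(1+C\tau_l^{-2})$ is finite. Lemma 2 then gives $V_l\le C(V_0+P_0)\le CD^2$. □

### B.2 Construction of the Hard Problems

Here $L_H=0$, so $\kappa=1-\alpha\mu$ and $\Gamma=\Lambda L_y$. For $G=\frac\mu2\|y-L_yx\|^2$, the *lag* $v^l=y^{l+1}/L_y-x^l$ obeys

$$v^{l+1}=\kappa^{K_{l+1}}(v^l+\beta_ld^l),\qquad d^l=(x^l-x^{l+1})/\beta_l. \tag{13}$$

Any $v^0$ is obtained from a suitable $y^0$. We take $J^0=L_yI$. The first lemma turns a prescribed trajectory into a run of Algorithm 1.

**Lemma 3.** *Let $f$ satisfy Assumption 2. Let $x^l,v^l,d^l$ satisfy (13), and put $e^l=d^l-\nabla f(x^l)$. The index $l$ ranges either over a finite initial segment, or over $\mathbb N$ with $\|x^l\|\to\infty$. Suppose the $e^l$ are bounded and, for some $c_0>0$,*

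$$\|e^l\|\le\Gamma\|v^l\|,\qquad\|x^j-x^l\|\ge c_0(\|e^j\|+\|e^l\|)\quad(j\ne l). \tag{14}$$

*Then there is $F$ satisfying Assumption 1 and (3), with hyperobjective $f$, on which Algorithm 1 generates the $x^l$. Moreover, $\nabla_yF(x^l,\cdot)=0$.*

*Proof.* Let $\sigma$ be the odd function with $\sigma'(s)=\min\{1,(2-|s|)_+\}$. Then $|\sigma(s)|\le\min\{|s|,3/2\}$, and $\sigma(s)\ge1$ for $s\ge1$.

For each $l$ with $e^l\neq0$, put $r_l=c_0\|e^l\|/2$, $\lambda_l=\|e^l\|/\Gamma\le\|v^l\|$ and $\hat v^l=v^l/\|v^l\|$. Define

$$\chi_l(x)=\langle e^l,x-x^l\rangle\Big(1-\frac{\|x-x^l\|^2}{r_l^2}\Big)_+^2,\qquad\Phi(x,v)=\sum_l\chi_l(x)\,\frac{\sigma(\langle v,\hat v^l\rangle/\lambda_l)}{\sigma(\|v^l\|/\lambda_l)}.$$

The supports of the $\chi_l$ are disjoint and locally finite. Each contains no iterate other than its center.

Let $\zeta=\|x-x^l\|^2/r_l^2\le1$. Then $\nabla\chi_l(x)$ is the image of $e^l$ under a self-adjoint operator with eigenvalues $(1-\zeta)^2$ and $(1-\zeta)(1-5\zeta)$. Both lie in $[-1,1]$, so $\|\nabla\chi_l\|\le\|e^l\|$. Consequently

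$$\Phi(x,0)=0,\quad\|\nabla_x\Phi(x,v)\|\le\Gamma\|v\|,\quad\nabla_x\Phi(x^l,v^l)=e^l,\quad\nabla_v\Phi(x^l,\cdot)=0.$$

The scales $r_l$ and $\lambda_l$ are fixed multiples of $\|e^l\|$. So the gradient of the $l$-th summand is $O(\|e^l\|)$, and its Lipschitz constant is bounded uniformly in $l$. Hence $\nabla\Phi$ is bounded and Lipschitz.

Set $F(x,y)=f(x)+\Phi(x,y/L_y-x)$. Since $y(x)=L_yx$, the hyperobjective is $f$. We have $\nabla_xF+L_y\nabla_yF=\nabla f+\nabla_x\Phi$, which gives (3). Finally, $\nabla_yF(x^l,\cdot)=0$, and $\nabla_xF(x^l,y^{l+1})=d^l$ when the lag is $v^l$. Induction on $l$ completes the proof. □

We now build the trajectory. Let $\mathbb P$ and $\mathbb E$ denote Lebesgue measure and integral on $(0,1)$. On $X=L^2(0,1)$, take the Huber loss

$$f(x)=\mathbb E\,h(x),\qquad h(0)=0,\quad h'(z)=\max\{-1,\min\{1,Lz\}\}.$$

It satisfies Assumption 2 with $\nabla f(x)=h'(x)$ and unique minimizer $x^*=0$.

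Call $\omega:[0,\infty)\to(0,\infty)$ *admissible* if it is bounded, $\log\omega$ is $1$-Lipschitz, and $W(s):=\int_0^s\omega\to\infty$. For such $\omega$, put

$$\Psi(s)=\omega(s)e^{-2s-W(s)}/\omega(0).$$

Then $\Psi(0)=1$ and $1\le-(\log\Psi)'\le C$ almost everywhere. So there is a measurable $\xi>1$ with $\mathbb P(\xi>e^s)=\Psi(s)$. Integration by parts gives

$$\mathbb E[\xi^2;\,\xi>e^s]=e^{2s}\Psi(s)+2\int_s^\infty e^{2z}\Psi(z)\,dz=\frac{(\omega(s)+2)e^{-W(s)}}{\omega(0)}. \tag{15}$$

For $t\ge1$, let $s=s(t)$ solve $s+W(s)=\log t$. Define

$$Z_t=e^{-s}\xi,\quad z_t=t(Z_t-1)_+,\quad\bar g_t=\mathbf 1\{Z_t>1\},\quad N_t=\|\bar g_t\|=\Psi(s)^{1/2}.$$

Since $s'(t)=1/(t(1+\omega(s)))$, the pointwise derivative of $z_t$ is $-\bar d_t$, where

$$\bar d_t=(1-\theta_tZ_t)\,\bar g_t,\qquad\theta_t=\frac{\omega(s)}{1+\omega(s)}.$$

By (15), $\|Z_t\bar g_t\|^2=(1+2/\omega(s))N_t^2$. Hence

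$$\|\bar d_t-\bar g_t\|^2=\big(1-(1+\omega(s))^{-2}\big)N_t^2. \tag{16}$$

Since $\log\Psi$ is Lipschitz, we also have

$$\mathbb P(Z_t>4)\ge cN_t^2,\qquad\mathbb P(|\log Z_t|\le\eta)\le C\eta N_t^2\quad(0<\eta\le1). \tag{17}$$

Fix $b\ge1$ and a large $T_0$. We sample the curve at the times $T_{l+1}=T_l+\beta_l$, setting

$$x^l=b\,z_{T_l}.$$

We write $s_l,Z_l,\bar g_l,\bar d_l,N_l$ for the values at $t=T_l$.

Let $m_0=\rho_0/\Gamma$ and $m_{l+1}=\kappa^{K_{l+1}}(m_l+\beta_l)$. Then $\Gamma m_l\ge a\rho_l$ in general, and $\Gamma m_l=\rho$ for constant schedules. Define $d^l$ and $v^l$ by (13) with $v^0=m_0b\,\bar d_0$, and put $w^l=v^l/m_l$.

**Lemma 4.** *Let $\omega$ be admissible and $\beta_{l+1}/\beta_l\to1$. For all large $T_0$, the following hold with constants independent of $T_0$ and $l$:*

$$\|\nabla f(x^l)-\bar g_l\|+\|d^l-b\bar d_l\|+\|w^l-b\bar d_l\|\le CT_l^{-1/2}N_l, \tag{18}$$

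$$\|v^l\|\le C\beta_lN_l,\qquad\|x^j-x^l\|\ge c\beta_lN_l\quad(j>l), \tag{19}$$

$$f(x^l)\ge c\,\omega(s_l)e^{-s_l},\qquad\|x^l\|^2\ge c\,e^{W(s_l)}. \tag{20}$$

*Proof.* We start with (18). The functions $\nabla f(x^l)$ and $\bar g_l$ take values in $[0,1]$. They differ only where $1<Z_l<1+1/(LbT_l)$. So (17) bounds the first term.

Let $T_0\le t\le t'\le t+\beta_0$, so that $0\le s(t')-s(t)\le\beta_0/t$. The set $\{Z_t>1\ge Z_{t'}\}$ has measure at most $CN_t^2/t$, and $|\bar d_t|\le C$ on it. On $\{Z_{t'}>1\}$ we have $|\theta_{t'}Z_{t'}-\theta_tZ_t|\le C\theta_tZ_t/t$, because $\log\theta$ is $1$-Lipschitz in $s$. Also $\|\theta_tZ_t\bar g_t\|\le N_t$ by (16). Thus

$$\|\bar d_{t'}-\bar d_t\|\le Ct^{-1/2}N_t.$$

Since $d^l$ is the average of $b\bar d_t$ over $[T_l,T_{l+1}]$, this bounds the second term.

The ratio $m_l/\beta_l$ is bounded, because

$$m_{l+1}/\beta_{l+1}\le\kappa(\beta_l/\beta_{l+1})(m_l/\beta_l+1)\quad\text{and}\quad\beta_l/\beta_{l+1}\to1.$$

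So $w^{l+1}=q_lw^l+(1-q_l)d^l$ with $q_l=m_l/(m_l+\beta_l)\le q<1$. Put $\delta_l=T_l^{-1/2}N_l$. Then

$$\|w^{l+1}-b\bar d_{l+1}\|\le q\|w^l-b\bar d_l\|+C\delta_l,\qquad\delta_l\le(1+C/T_0)\delta_{l+1}.$$

Take $T_0$ so large that $q(1+C/T_0)\le(1+q)/2$. As $w^0=b\bar d_0$, induction bounds the third term.

The first part of (19) follows from (16), (18) and $m_l\le C\beta_l$. For the second, (16) and the boundedness of $\omega$ give $\langle\bar g_k,\bar d_k\rangle\ge cN_k^2$. The function $d^k$ vanishes outside $\{Z_k>1\}$. So (18) gives $\mathbb Ed^k=\langle\bar g_k,d^k\rangle\ge cN_k^2$ for every $k$. For $j>l$, the function $x^l-x^j$ vanishes outside $\{Z_l>1\}$. By Cauchy–Schwarz,

$$N_l\|x^l-x^j\|\ge\mathbb E(x^l-x^j)=\sum_{k=l}^{j-1}\beta_k\,\mathbb Ed^k\ge c\beta_lN_l^2.$$

Finally, $x^l\ge T_lZ_l/2$ on $\{Z_l>4\}$. By (17), $f(x^l)\ge cT_lN_l^2$. By (15), $\|x^l\|^2\ge cT_l^2e^{-2s_l-W(s_l)}$. Substituting $T_l=e^{s_l+W(s_l)}$ gives (20). □

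The sequence $\beta_lN_l$ is nonincreasing. So, by (19), the first condition in (14) implies the second, and also the boundedness of $e^l$. By (20), $\|x^l\|\to\infty$ when $T_l\to\infty$. To apply Lemma 3, it remains only to check that

$$\|d^l-\nabla f(x^l)\|\le\Gamma m_l\|w^l\|. \tag{21}$$

### B.3 Proofs of Theorem 2 and Corollary 1

We use the following identity, valid for all vectors $d,g$:

$$\rho^2\|p^{-2}d\|^2-\|p^{-2}d-g\|^2=p^{-2}\big(\rho^2\|g\|^2-\|d-g\|^2\big). \tag{22}$$

*Proof of Theorem 2(i).* Take $b=p^{-2}$ and the admissible function

$$\omega(s)=(p^{-1}-1)\big(1-\tfrac12e^{-s/4}\big).$$

By (16), (18) and (22),

$$\rho^2\|w^l\|^2-\|d^l-\nabla f(x^l)\|^2\ge\Big(b\big((1+\omega(s_l))^{-2}-p^2\big)-CT_l^{-1/2}\Big)N_l^2. \tag{23}$$

Since $T_l\ge e^{s_l}$, we have $(1+\omega(s_l))^{-2}-p^2\ge ce^{-s_l/4}\ge cT_l^{-1/4}$. So (21) holds for all $l$ once $T_0$ is large, and Lemma 3 gives the problem.

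Here $W(s)=(p^{-1}-1)s+O(1)$. Hence $e^{s_l}$ is of order $T_l^p$ and $e^{W(s_l)}$ is of order $T_l^{1-p}$. As $T_l=T_0+\beta l$, (20) gives (6). □

*Proof of Theorem 2(ii).* Take $b=p^{-2}$ and the constant $\omega=1/p'-1$. Then $e^{s_l}=T_l^{p'}$ and $N_l^2=T_l^{-1-p'}$.

For $\eta\in(0,1/4)$, partition $(0,1)$ into the $n$ cells

$$\{(1+\eta)^j<\xi\le(1+\eta)^{j+1}\}\quad(0\le j\le n-2),\qquad\{\xi>(1+\eta)^{n-1}\}.$$

Let $X_n\cong\mathbb R^n$ be the space of functions that are constant on cells. Let $\Pi$ be the orthogonal projection onto $X_n$, which averages over cells. We use $f|_{X_n}$, whose gradient is still $h'(x)$. The sequences $\Pi x^l,\Pi d^l,\Pi v^l$ satisfy (13) by linearity.

Consider the indices $l$ with

$$T_l^{p'}\le\eta(1+\eta)^{n-1}. \tag{24}$$

For these, the last cell lies in $\{Z_l>1/\eta\}$. We approximate $\bar d_l$ by an element of $X_n$ as follows.

- On cells inside $\{Z_l\le1\}$, it vanishes.
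- On the last cell, its norm is at most $C\eta^{\omega/2}N_l$, by (15).
- On the cell, if any, that meets both $\{Z_l\le1\}$ and $\{Z_l>1\}$, its norm is at most $C\sqrt\eta\,N_l$, by (17).
- On every other cell, $Z_l$ varies by a factor of at most $1+\eta$. Replacing $Z_l$ by its infimum on each of these cells costs at most $\eta N_l$ in total.

Thus $\|\Pi\bar d_l-\bar d_l\|\le C\eta'N_l$, where $\eta'=\eta^{1/2}+\eta^{\omega/2}$.

The function $h'(\Pi x^l)$ differs from $\bar g_l$ only where $|\log Z_l|\le\eta+1/(LbT_l)$. So (18) holds for the projected sequences with $T_l^{-1/2}+\eta'$ in place of $T_l^{-1/2}$. The same is then true of (23). Its main term is now the positive constant $b(p'^2-p^2)$. Hence (21) holds for the projected sequences if $\eta$ is small and $T_0$ is large, both independently of $n$.

Projection preserves means and does not increase norms. For $j\ge l$, the function $\Pi x^j$ vanishes outside $\{Z_l>1/(1+\eta)\}$, which has measure at most $CN_l^2$. So the proof of (19) applies to the projected sequences. Lemma 3 now gives a problem on $X_n$. It is semi-algebraic, because $h$ and the finitely many summands of $\Phi$ are.

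The cells contained in $\{Z_l>2\}$ cover $\{Z_l>4\}$, and $\Pi x^l\ge T_l$ on them. By (17),

$$f(\Pi x^l)\ge cT_lN_l^2=cT_l^{-p'},\qquad\|\Pi x^l\|^2\ge cT_l^{1-p'}.$$

For large $n$, (24) holds for all $l\le e^{cn}$. Finally, $D^2\le\|x^0\|^2+\beta^2\Gamma^2\|v^0\|^2$, and this bound does not depend on $n$. □

*Proof of Corollary 1.* Write the update with direction $p^{-2}d^l$ and stepsize $p^2\beta$. Then (5) holds. By (22), (10) holds with $B_l=0$ and $a=1$. So Section B.1 gives the upper bounds.

For the lower bounds, take $\omega$ as in the proof of Theorem 2(i), and $b=1$. By (16) and (18),

$$\rho^2\|\nabla f(x^l)\|^2-\|d^l-\nabla f(x^l)\|^2\ge\big(cT_l^{-1/4}-CT_l^{-1/2}\big)N_l^2.$$

This is nonnegative for large $T_0$. Then (20) gives (6) as before. □

### B.4 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3(i).* We first show that $I_N=\sum_{l\le N}\beta_l\varepsilon_l$ is bounded. Constants may depend on the problem and the initial point, but not on $N$.

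Nonexpansiveness and (9) give

$$\|x^{l+1}-x^*\|\le\|x^l-x^*\|+\beta_l\varepsilon_l. \tag{25}$$

Convexity gives

$$2\beta_lf_l\le\|x^l-x^*\|^2-\|x^{l+1}-x^*\|^2+2\beta_l\varepsilon_l\|x^l-x^*\|+\beta_l^2\|d^l\|^2.$$

Summing, and using (25) and Lemma 2, we obtain $\sum_{l\le N}\beta_lP_l\le C(1+I_N)^2$. By (11) and summation by parts,

$$\sum_{l\le N}t_l\beta_l\|d^l\|^2\le C\sum_{l\le N}t_l(P_l-P_{l+1})\le C\sum_{l\le N}\beta_lP_l\le C_1^2(1+I_N)^2.$$

Multiplying the recursion in (9) by $\beta_l\ge\beta_{l+1}$ and summing gives

$$I_N\le\frac{\beta_0\varepsilon_0}a+\sum_{l\le N}\beta_l\rho_l\|d^l\|.$$

Choose $k$ such that the tail of (7) from $k$ is at most $1/(4C_1^2)$. By Cauchy–Schwarz,

$$I_N\le\frac{\beta_0\varepsilon_0}a+\sum_{l<k}\beta_l\rho_l\|d^l\|+\frac12(1+I_N).$$

So $I_N$ is bounded, and $\sum_l\beta_lP_l<\infty$.

Since $P_l$ is nonincreasing, $(t_l-t_j)P_l\le\sum_{i>j}\beta_iP_i$ for $l>j$. Letting $l\to\infty$ and then $j\to\infty$ gives $t_lP_l\to0$. This proves the rate. As $f$ is weakly lower semicontinuous, every weak sequential cluster point is a minimizer. By (25), the distance to each minimizer converges. Opial's lemma gives weak convergence.

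By (8), $g^l\to0$. From (9) and $\|d^l\|\le\|g^l\|+\varepsilon_l$,

$$\varepsilon_{l+1}\le\big(1-a(1-\rho)\big)\varepsilon_l+a\rho\|g^l\|.$$

Hence $\varepsilon_l\to0$. The last claim follows from the continuity of $y(\cdot)$ and $J(\cdot)$. □

*Proof of Theorem 3(ii).* Put $t_{-1}=0$, and let $\varrho(t)=\rho_l$ on $(t_{l-1},t_l]$. Define

$$\phi(s)=\frac{a^2}{32}\min\{1,\varrho(e^{2s})\}^2.$$

The function $\phi$ is nonincreasing. Since (7) fails, $\int_1^\infty\varrho(t)^2\,dt/t=\infty$, so $\int_0^\infty\phi=\infty$. Regularity gives $\phi(s)\ge ce^{-s/2}$.

Define $\omega$ by

$$\frac1{\omega(s)}=\int_0^\infty\frac{e^{-z}}{\phi(s+z)}\,dz.$$

Then $\omega\le\phi$, and $(1/\omega)'=1/\omega-1/\phi\in[0,1/\omega]$ almost everywhere. Splitting the integral at $z=s$ gives $1/\omega(s)\le1/\phi(2s)+C$. Hence $\omega(s)\ge c\,\phi(2s)$. So $\omega$ is admissible.

Take $b=1$ and $T_0\ge\beta_0$. Then $t_l\le T_l\le e^{2s_l}$, so

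$$\sqrt{2\omega(s_l)}\le\tfrac a4\min\{1,\rho_l\}.$$

Regularity also gives $\rho_l\ge cT_l^{-1/8}$. Since $1-(1+\omega)^{-2}\le2\omega$, (16) and (18) imply, for large $T_0$,

$$\|d^l-\nabla f(x^l)\|\le\Big(\frac{a\rho_l}4+CT_l^{-1/2}\Big)N_l\le\frac{a\rho_l}2N_l,\qquad\|w^l\|\ge\frac{N_l}2.$$

As $\Gamma m_l\ge a\rho_l$, (21) holds. Lemma 3 gives the problem, and (20) gives $\|x^l\|\to\infty$. □

*Proof of Corollary 2.* Both schedules are regular, and in both $\beta_l/t_l$ is of order $1/l$. The gain $\rho_l$ is of order $(\log l)^{-r\log(1/\kappa)}$ in case (a), and of order $(\log l)^{-r}$ in case (b). So (7) holds exactly when $r>r^*$, and Theorem 3 applies. □
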